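# Your Adversary Just Subtracts the Soft Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Brekelmans et al. (2022) showed that KL and α-divergence policy regularization amounts to playing against an adversary who perturbs the reward. They identified the adversary's feasible set and its best response to each policy, and showed that at optimality this response is the advantage function up to a slack term. We give a short, self-contained proof of these results for every real α. It rests on one operation: subtracting from a perturbation its soft value in each state. This turns the adversary's penalty into a constraint, and at the Bellman fixed point it produces the equilibrium. The proof uses no biconjugation, minimax theorem, linear programming duality or KKT conditions.

## 1 Introduction

Penalizing a policy for departing from a reference is a standard device in reinforcement learning (Nachum et al., 2017; Geist et al., 2019; Lee et al., 2019). One explanation of its usefulness is that it protects the agent against errors in the reward (Ortega & Lee, 2014; Husain et al., 2021; Derman et al., 2021; Eysenbach & Levine, 2022).

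The main result of Brekelmans et al. (2022) makes this precise. Let $J(\pi)$ be the regularized return of a policy $\pi$, and $\mu_\pi$ its occupancy measure. For an explicit set $\mathcal C$ of reward perturbations,

$$\max_\pi J(\pi)=\max_\pi\ \inf_{x\in\mathcal C}\ \langle\mu_\pi,r-x\rangle. \tag{1}$$

Moreover, every policy has the guarantee

$$\langle\mu_\pi,r-x\rangle\ge J(\pi)\qquad\text{for all }x\in\mathcal C. \tag{2}$$

In full, the result consists of their Props. 1–3 and their Thm. 1, which they take from Husain et al. (2021). We prove all four under the same numbers. The simplifications, summarized in Table 1, are as follows.

- The robust set comes from one line of inequalities, with no need to find the worst-case perturbation or compute a conjugate first (Sec. 3.1).
- The worst-case perturbation comes from a tangent line in one variable, with no differentiation through the state marginal (Sec. 3.2).
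- The equilibrium is exhibited directly, so strong duality and complementary slackness follow without being invoked (Secs. 3.3–3.4).

| Statement | Brekelmans et al. (2022) | This paper |
|---|---|---|
| Robust set | Closed-form conjugate, two lemmas, two arguments by contradiction | Subtract the soft value |
| Policy form | Conjugate optimality conditions, gradient in $\mu$ | Scalar tangent line |
| Value form | Biconjugation, minimax exchange, LP duality | Subtract the soft value at the Bellman fixed point |
| Advantage | Strong duality, KKT conditions | Intermediate value theorem |

*Table 1: Tools used in the two proofs. Sec. 5 discusses other work.*

## 2 Preliminaries

**Notation.** The state set $\mathcal S$ and action set $\mathcal A$ are finite, and $\Delta$ is the probability simplex on $\mathcal A$. For $x\in\mathbb R^{\mathcal A\times\mathcal S}$ we write $x_s=x(\cdot,s)$. A function of $s$ alone is treated as constant in $a$. Operations on vectors are entrywise, and $0\cdot\infty=0$.

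### 2.1 Divergence Functions

Fix $\alpha\in\mathbb R$, $\beta>0$, and a reference policy $\pi_0$. We take $\pi_0>0$, since the formulas to be proved divide by it. Put

$$\log_\alpha u=\frac{u^{\alpha-1}-1}{\alpha-1},\qquad \log_1=\log,\qquad f(u)=\int_1^u\log_\alpha t\,dt .$$

The function $\log_\alpha$ is strictly increasing, and $f:[0,\infty)\to[0,\infty]$ is continuous. Wherever $\log_\alpha u$ is finite,

$$u\log_\alpha u=\alpha f(u)+u-1, \tag{3}$$

because both sides vanish at $1$ and have derivative $\alpha\log_\alpha u+1$.

The α-divergence penalty for $p\in\Delta$ in state $s$, including the factor $1/\beta$, is

$$D_s(p)=\frac1\beta\sum_a\pi_0(a|s)\,f\!\left(\frac{p(a)}{\pi_0(a|s)}\right). \tag{4}$$

This is $\mathrm{KL}(p\|\pi_0)/\beta$ for $\alpha=1$ and $\mathrm{KL}(\pi_0\|p)/\beta$ for $\alpha=0$. Otherwise it equals $\big(1-\sum_a\pi_0^{1-\alpha}p^\alpha\big)/\big(\beta\alpha(1-\alpha)\big)$.

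We call $p$ *regular* if $\log_\alpha(p/\pi_0)$ is finite. For $\alpha>1$ every $p$ is regular, and for $\alpha\le1$ regularity means full support.

### 2.2 Regularized MDPs

Fix a reward $r$, transitions $P$, an initial distribution $\nu_0$, and a discount $\gamma\in(0,1)$. A policy $\pi=(\pi_s)_s$ has occupancy measure

$$\mu_\pi(a,s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(a_t=a,s_t=s)=\mu_\pi(s)\,\pi_s(a).$$

Write any $m\ge0$ as $m(a,s)=m(s)p_s(a)$ with $p_s\in\Delta$. The regularizer and the regularized return are

$$\Omega(m)=\sum_s m(s)D_s(p_s),\qquad J(\pi)=\langle\mu_\pi,r\rangle-\Omega(\mu_\pi).$$

For $V\in\mathbb R^{\mathcal S}$ let $Q_V(a,s)=r(a,s)+\gamma\sum_{s'}P(s'|a,s)V(s')$. The sum $\sum_t\gamma^t(V(s_t)-\gamma V(s_{t+1}))$ telescopes to $V(s_0)$, so every policy satisfies

$$\big\langle\mu_\pi,\ r-(Q_V-V)\big\rangle=(1-\gamma)\langle\nu_0,V\rangle. \tag{5}$$

### 2.3 Soft Value and Convex Conjugate

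The *soft value* of $x$ in state $s$ is

$$\sigma_s(x)=\max_{p\in\Delta}\ \langle p,x_s\rangle-D_s(p). \tag{6}$$

The maximum exists by compactness. Define the feasible set and the *centered* perturbation by

$$\mathcal C=\{x:\sigma_s(x)\le0\text{ for all }s\},\qquad \bar x(a,s)=x(a,s)-\sigma_s(x).$$

Adding a constant to $x_s$ adds the same constant to $\sigma_s(x)$. Hence $\sigma_s(\bar x)=0$ for all $s$, and $\bar x\in\mathcal C$.

The adversary's penalty is the conjugate $\Omega^*$. Maximizing first over each $p_s$ gives

$$\Omega^*(x)=\sup_{m\ge0}\ \langle m,x\rangle-\Omega(m)=\sup_{m(s)\ge0}\sum_s m(s)\sigma_s(x), \tag{7}$$

which is $0$ on $\mathcal C$ and $+\infty$ elsewhere. Brekelmans et al. also use the symbol $\Omega^*$ for the expressions in their Table 2, where the state weights are held at a given $\mu=\mu_\pi$. By App. A, those expressions are

$$\sum_s\mu(s)\,\sigma_s(x)\qquad\text{and, for KL,}\qquad\sum_s\mu(s)\,\frac{e^{\beta\sigma_s(x)}-1}{\beta}. \tag{8}$$

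One argument covers all three readings, because each satisfies

$$\Omega^*(x)\ge\sum_s\mu(s)\sigma_s(x)\ \text{ for all }x,\qquad\Omega^*(x)\le0\ \text{ for }x\in\mathcal C. \tag{9}$$

For the KL expression this uses $e^t-1\ge t$.

## 3 Adversarial Interpretation

An adversary who plays $x$ owes at least $\sigma_s(x)$ per visit to $s$. It can hand this amount to the agent as extra reward by playing $\bar x$, and it then owes nothing. We first apply this observation to a fixed policy and then to the optimal one.

### 3.1 Robust Set of Modified Rewards

**Proposition 1.** *For every policy $\pi$, with $\mu=\mu_\pi$ and any of the three readings of $\Omega^*$,*

$$\inf_x\big[\langle\mu,r-x\rangle+\Omega^*(x)\big]=\inf_{\Omega^*(x)\le0}\langle\mu,r-x\rangle=\inf_{x\in\mathcal C}\langle\mu,r-x\rangle\ \ge\ J(\pi). \tag{10}$$

*Proof.* The first infimum is at most the second. The second is at most the third, since $\Omega^*\le0$ on $\mathcal C$. Conversely, every $x$ satisfies

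$$\langle\mu,r-x\rangle+\Omega^*(x)\ \ge\ \langle\mu,r-\bar x\rangle\ \ge\ J(\pi). \tag{11}$$

The first inequality is (9). The second holds because (6) gives $\langle\pi_s,\bar x_s\rangle\le D_s(\pi_s)$. As $\bar x\in\mathcal C$, this proves (10). ∎

In particular, (2) holds, and the robust set of modified rewards is $r-\mathcal C$. For KL, the formula for $\sigma_s$ in App. A turns $x\in\mathcal C$ into

$$\sum_a\pi_0(a|s)\,e^{\beta x(a,s)}\le1\qquad\text{for all }s.$$

### 3.2 Worst-Case Perturbations: Policy Form

To attain the bound in (10), the adversary needs a linear function that lies below $D_s$ and touches it at $\pi_s$. Fix $s$, and for regular $q\in\Delta$ put

$$\ell_q=\frac1\beta\log_\alpha\frac{q}{\pi_0(\cdot|s)},\qquad g_q=\ell_q+(1-\alpha)D_s(q). \tag{12}$$

**Lemma 1.** *For all $p\in\Delta$ we have $\langle p,g_q\rangle\le D_s(p)$, with equality exactly when $p=q$.*

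*Proof.* Since $\log_\alpha$ is strictly increasing, $f(u)\ge f(v)+(u-v)\log_\alpha v$, with equality exactly when $u=v$. Take $u=p/\pi_0$ and $v=q/\pi_0$, and sum with weights $\pi_0/\beta$:

$$D_s(p)\ge D_s(q)+\langle p-q,\ell_q\rangle .$$

By (3), $\langle q,\ell_q\rangle=\alpha D_s(q)$, so the right side is $\langle p,g_q\rangle$. ∎

**Proposition 2.** *For every policy $\pi$, the infima in (10) equal $J(\pi)$. If every $\pi_s$ is regular, all three are attained at*

$$\Delta r_\pi(a,s)=\frac1\beta\log_\alpha\frac{\pi_s(a)}{\pi_0(a|s)}+(1-\alpha)D_s(\pi_s). \tag{13}$$

*If $\mu_\pi>0$, then $\Delta r_\pi=\nabla\Omega(\mu_\pi)$.*

*Proof.* In the regular case, Lemma 1 gives $\Delta r_\pi\in\mathcal C$ and $\langle\mu_\pi,r-\Delta r_\pi\rangle=J(\pi)$. By (9) and (10), $\Delta r_\pi$ attains all three infima. The lemma also shows that $\Omega(m)-\langle m,\Delta r_\pi\rangle$ is nonnegative and vanishes at $\mu_\pi$. This function is smooth for $m>0$, so its gradient vanishes at $\mu_\pi$ when $\mu_\pi>0$.

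For an arbitrary policy, use in each state the perturbation $g_q$ with $q=(1-t)\pi_s+t\pi_0$ and $0<t<1$. Lemma 1 shows that it is feasible and that $\langle\pi_0,g_q\rangle\le0$. Therefore

$$D_s(q)=\langle q,g_q\rangle\le(1-t)\langle\pi_s,g_q\rangle\le(1-t)D_s(\pi_s).$$

As $t\downarrow0$ we get $\langle\pi_s,g_q\rangle\to D_s(\pi_s)$, even if this limit is infinite. ∎

Maximizing over $\pi$ proves (1). The last term of (13) is the constant that Brekelmans et al. call $\psi_{\Delta r}(s;\beta)$.

### 3.3 Worst-Case Perturbations: Value Form

Changing every entry of $x$ by at most $\varepsilon$ changes (6) by at most $\varepsilon$. So $V\mapsto(\sigma_s(Q_V))_s$ is a $\gamma$-contraction in the maximum norm. Let $V_*$ be its fixed point, let $Q_*=Q_{V_*}$, and let $\pi_*$ attain (6) for $Q_*$ in every state. The fixed point equation says that the advantage is the centered $Q$-function:

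$$x_*:=Q_*-V_*=\overline{Q_*}.$$

**Theorem 1.** *With $\Omega^*$ as in (7),*

$$\max_\pi J(\pi)=\min_{V,\ \lambda\ge0,\ x}\Big\{(1-\gamma)\langle\nu_0,V\rangle+\Omega^*(x)\ :\ x=Q_V-V+\lambda\Big\}. \tag{14}$$

*The two sides are attained at $\pi_*$ and at $(V_*,0,x_*)$.*

*Proof.* Take any policy $\pi$ and any feasible triple. By (5) and $\lambda\ge0$, we have $(1-\gamma)\langle\nu_0,V\rangle\ge\langle\mu_\pi,r-x\rangle$. By (11), the objective of the triple is then at least $J(\pi)$.

By construction, $\Omega^*(x_*)=0$ and $\langle\pi_{*,s},x_{*,s}\rangle=D_s(\pi_{*,s})$ for all $s$. Hence (5) gives

$$J(\pi_*)=\langle\mu_{\pi_*},r-x_*\rangle=(1-\gamma)\langle\nu_0,V_*\rangle+\Omega^*(x_*).\qquad∎$$

The same argument gives (14) for the readings (8) with $\mu=\mu_{\pi_*}$. Substituting the constraint for $x$ gives the unconstrained dual problem.

### 3.4 Policy Form = Value Form at Optimality

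It remains to compare the advantage with (13). The following lemma says that every centered vector has the form (12), up to slack on unplayed actions. App. A proves it by the intermediate value theorem.

**Lemma 2.** *For every $x$ and $s$, the maximizer $q$ in (6) is unique and regular. Moreover, $\bar x_s=g_q-\lambda$ for some $\lambda\ge0$ with $\lambda q=0$.*

**Proposition 3.** *The policy $\pi_*$ is regular in every state, and there is $\lambda_*\ge0$ with $\lambda_*\pi_*=0$ such that*

$$\Delta r_{\pi_*}=Q_*-V_*+\lambda_*. \tag{15}$$

*The triple $(V_*,\lambda_*,\Delta r_{\pi_*})$ attains the minimum in (14).*

*Proof.* Lemma 2 with $x=Q_*$ gives regularity and (15). The triple is therefore feasible. It is optimal because $\Omega^*(\Delta r_{\pi_*})=0$ by Lemma 1. ∎

**Path Consistency and Indifference.** Inserting (13) into (15) gives the α-divergence form of the path consistency equations of Nachum et al. (2017) and Chow et al. (2018). Equation (15) also gives $Q_*-\Delta r_{\pi_*}=V_*$ on the support of $\pi_*$, which is the indifference condition of Ortega & Lee (2014).

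**Other Optimizers.** Suppose $y\in\mathcal C$ is any worst case for a policy $\pi$. Then

$$\sum_s\mu_\pi(s)\big[D_s(\pi_s)-\langle\pi_s,y_s\rangle\big]=0,$$

and each bracket is at least $-\sigma_s(y)\ge0$. So in each visited state, $\sigma_s(y)=0$ and $\pi_s$ attains (6). By Lemma 2, $\pi_s$ is regular and $y_s=g_{\pi_s}-\lambda$ with $\lambda\ge0$ and $\lambda\pi_s=0$. This has three consequences.

- If $\mu_\pi>0$, then (13) is the only worst case in $\mathcal C$.
- If $\pi$ is irregular in a visited state, no worst case exists. This is why we write infima in (10).
- Equation (15) holds in visited states for every optimal $\pi$ and every minimizing $V$ in (14), with suitable slack. Indeed, $y=Q_V-V$ lies below a point of $\mathcal C$, hence in $\mathcal C$. By (5) and (14), it is a worst case for $\pi$.

## 4 Worked Example

Lemmas 1 and 2 parametrize the feasible set: $x\in\mathcal C$ exactly when each $x_s$ lies below some $g_q$. This replaces the numerical search that Brekelmans et al. use to draw the set for general α.

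Take their example with two actions, uniform $\pi_0$, $\alpha=2$ and $\beta=10$. For $q=(\frac{1+t}2,\frac{1-t}2)$ with $|t|\le1$, we have $D_s(q)=t^2/20$ and

$$g_q=\Big(\frac t{10}-\frac{t^2}{20},\ -\frac t{10}-\frac{t^2}{20}\Big).$$

For $Q_*=(1.1,\,0.8)$, the decomposition in Lemma 2 occurs at $t=1$:

$$(1.1,\ 0.8)=1.05+(0.05,\ -0.15)-(0,\ 0.1).$$

Thus $\pi_*=(1,0)$, $V_*=1.05$ and $\lambda_*=(0,\,0.1)$, in agreement with the values they obtain from a convex solver.

## 5 Discussion

### 5.1 Comparison with Duality Proofs

The proofs of Prop. 1 and Thm. 1 never use convexity. They apply unchanged to any lower semicontinuous $D_s:\Delta\to(-\infty,\infty]$ that is finite somewhere.

The same is true of (1). Its right side is at least $\max J$ by Prop. 1. It is at most $\max J$ because, by (5), the single perturbation $x_*$ holds every policy to the return $J(\pi_*)$. So these parts of the argument do not rest on convex duality even implicitly. Convexity enters only through the scalar tangent line in Lemma 1.

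This economy comes from the regularizer acting state by state. Husain et al. (2021) use biconjugation and a minimax theorem, and in return they handle general concave objectives on infinite spaces, which we do not treat. App. B covers general convex regularizers in the finite setting of Brekelmans et al.

### 5.2 Related Work

The closest elementary argument is that of Eysenbach & Levine (2019; 2022), who build on Grünwald & Dawid (2004). They prove the fixed-policy identity for Shannon entropy. In that case Lemma 1 is Gibbs' inequality, and we claim no improvement on that step.

Derman et al. (2021) pass from an uncertainty set to a regularizer through its support function. Their sets for KL and Tsallis regularization depend on the policy. Jiralerspong et al. (2026) show that the robust Bellman operator for $\mathcal C$ equals the regularized one for general convex $D_s$. Their statement corresponds to the first sentence of Prop. 2, and it does not include (13), (14) or (15).

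Our ingredients are classical:

- Subtracting a translation-equivariant functional to reach its sublevel set is the acceptance set construction for risk measures (Artzner et al., 1999).
- The vector $g_q$ is Savage's (1971) proper scoring rule for $D_s$. Jeon et al. (2021) use it as a reward in inverse reinforcement learning.
- Equation (5) is potential-based shaping (Ng et al., 1999).
- The contraction is the regularized Bellman operator of Geist et al. (2019).
- The policy in App. A has the form found by Lee et al. (2019) and Brekelmans et al. (2022).

Our contribution is to show that these facts, joined by (11), prove the whole result.

## 6 Conclusion

Subtracting the soft value from an arbitrary perturbation gives the robust set, and subtracting it from $Q_*$ gives the adversary's equilibrium strategy. A tangent line and the intermediate value theorem then supply the explicit formulas for every α-divergence.

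## Appendix A: Convex Conjugate Derivations

**Proof of Lemma 2.** We drop $s$ from $x_s$ and $\pi_0(\cdot|s)$. Let $\exp_\alpha$ be the inverse of $\log_\alpha$, extended by $0$ below $\log_\alpha0$ when $\alpha>1$. It is continuous and nondecreasing on $(-\infty,\sup\log_\alpha)$, and it is positive when $\alpha\le1$. Also $\log_\alpha\exp_\alpha y\ge y$, with equality whenever $\exp_\alpha y>0$.

Let $b$ be an action maximizing $x$, and consider

$$q=\pi_0\exp_\alpha\big(\beta(x-\psi)\big),\qquad x(b)-\frac1\beta\log_\alpha\frac1{\pi_0(b)}\ \le\ \psi\ \le\ x(b).$$

No argument of $\exp_\alpha$ exceeds $\log_\alpha(1/\pi_0(b))$, so $q$ is defined and continuous in $\psi$. At the left endpoint $q(b)=1$, and at the right endpoint $q\le\pi_0$. Hence some $\psi$ gives $\sum_aq(a)=1$.

This $q$ is regular, and $\lambda=\ell_q-(x-\psi)$ is nonnegative and vanishes where $q>0$. By (12),

$$x=c+g_q-\lambda,\qquad c=\psi-(1-\alpha)D_s(q).$$

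Lemma 1 now gives $\langle p,x\rangle-D_s(p)\le c$, with equality exactly when $p=q$. So $\sigma_s(x)=c$ and $q$ is the unique maximizer. ∎

**Closed Forms.** For $\alpha\ne0$, writing out $c$ gives

$$\sigma_s(x)=\psi+\frac1{\alpha\beta}\Big(\sum_a\pi_0(a)\,\exp_\alpha\big(\beta(x(a)-\psi)\big)^\alpha-1\Big).$$

This is the α-divergence policy entry in Table 2 of Brekelmans et al., with $\psi$ the normalizing constant. For $\alpha=1$ we get

$$\sigma_s(x)=\psi=\frac1\beta\log\sum_a\pi_0(a)e^{\beta x(a)}.$$

Their KL entry, $\frac1\beta\big(\sum_a\pi_0(a)e^{\beta x(a)}-1\big)$, therefore equals $(e^{\beta\sigma_s(x)}-1)/\beta$. This confirms (8).

## Appendix B: General Convex Regularizers

Brekelmans et al. also give the gradient formula and the value form for a general convex $\Omega$, such as a divergence between occupancy measures. We include direct proofs, which the main text does not use.

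Let $\Omega$ be convex and lower semicontinuous on $\{m\ge0\}$, with values in $(-\infty,\infty]$, and finite at some $\mu_\pi$. Define $\Omega^*$ by the first equality in (7).

**Policy Form.** By definition, $\Omega^*(x)\ge\langle\mu,x\rangle-\Omega(\mu)$, with equality exactly when $\mu$ maximizes the concave function $\langle\cdot,x\rangle-\Omega$. At an interior point $\mu$ where $\Omega$ is differentiable, this means $x=\nabla\Omega(\mu)$. So $\nabla\Omega(\mu)$ is the unique minimizer of $\langle\mu,r-x\rangle+\Omega^*(x)$. For $\Omega(m)=\frac1\beta\sum_{a,s}\mu_0f(m/\mu_0)$, it equals $\frac1\beta\log_\alpha(\mu/\mu_0)$.

**Value Form.** We prove (14) with an infimum on the right. The inequality above and (5) show that every feasible triple has objective at least $\max J$. For the converse we use a quadratic penalty, as in McShane (1973). Put $L(m)=\langle m,r\rangle-\Omega(m)$ and

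$$e(m)(s)=(1-\gamma)\nu_0(s)+\gamma\sum_{a',s'}P(s|a',s')\,m(a',s')-\sum_am(a,s).$$

The nonnegative solutions of $e(m)=0$ are exactly the occupancy measures of stationary policies (Puterman, 1994, Sec. 6.9). The objective of (14) at $(V,0,Q_V-V)$ equals $\sup_{m\ge0}\,[L(m)+\langle V,e(m)\rangle]$.

Since $\sum_se(m)(s)=(1-\gamma)(1-\sum m)$, the set $K=\{m\ge0:\|e(m)\|_2\le1\}$ is compact. Let $m_n$ maximize $L-n\|e\|_2^2$ on $K$, and put $e_n=e(m_n)$. This maximum is at least $\max J$, and $L$ is bounded above on $K$, so $e_n\to0$. Compactness and upper semicontinuity then give $\limsup L(m_n)\le\max J$.

For large $n$ we have $\|e_n\|_2<1$. Then, for any $m\ge0$, the point $m_n+t(m-m_n)$ lies in $K$ for small $t>0$. Compare it with $m_n$, use concavity of $L$, divide by $t$, and let $t\downarrow0$:

$$L(m)-L(m_n)\le2n\langle e_n,e(m)-e_n\rangle\le2n\langle e_n,e(m)\rangle .$$

Thus $V=-2ne_n$ has objective at most $L(m_n)$. Letting $n\to\infty$ completes the proof. ∎
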